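# When Is Myopic Investment Optimal under a Time-Varying Switching Rate?

Claude

*Autonomous unpublished manuscript*

An investor divides a dollar between two assets that pay Poisson cash flows with intensities $\lambda>\mu\ge 0$, and sees only the payments received. The assets exchange intensities at unobserved times. We let the rate of exchange be a known function of time and ask whether it is optimal simply to hold the asset that is more likely to be the better one. For expected cash flow discounted at rate $\beta>0$, we prove that this myopic policy is optimal for every switching schedule and every prior if and only if $\beta$ is at least an explicit threshold $\beta^*$. The threshold vanishes exactly when $\lambda/\mu\le 134.89\ldots$, the root above one of $(R-1)(5R-3)=R(R+1)\ln R$. For $\mu=0$ it equals $\lambda(\sqrt{17}-3)/8$. Below the threshold, a single drop in the switching rate can make it profitable to hold the asset believed to be worse.

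KEY WORDS: asset allocation; myopic policy; regime switching; Poisson two-armed bandit.

## 1. INTRODUCTION

An investor who learns about assets by holding them has two things to weigh: the income a portfolio brings and the information it reveals. A myopic investor attends only to the first. Feldman (1962) showed that nothing is lost by this when there is one good and one bad alternative, and the only unknown is which is which. Presman and Sonin (1990) and Presman (1990) studied the Poisson version of the problem, and Chen, Lin and Zhang (2022) extended Feldman's theorem to nonlinear utilities. In these works the good alternative never changes.

Donchev and Yushkevich (1997) let the alternatives trade places at the jumps of an unobserved Poisson process. When only the good alternative pays, they proved that the myopic policy is average optimal, and Donchev (1999) proved it optimal under discounting. When both pay, Donchev (1998) proved optimality for sufficiently fast switching. Donchev, Rachev and Steigerwald (2002) built a model of investment on these results. In all four papers the switching rate is constant.

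Markets, however, pass through turbulent and calm periods, and an investor may know in advance when a turbulent period will end. Can that knowledge ever justify holding the asset that looks worse? The durability of information is known to matter for exploration (Liu, Kuang and Van Roy, 2022). For a different model, in which each alternative follows its own Markov chain, Wang, Chen and Yu (2017) give sufficient conditions for myopic optimality with time-dependent transitions. We know of no treatment of the question for the switching Poisson bandit, and we answer it with a necessary and sufficient condition.

The model is as follows. At each moment one of two assets has intensity $\lambda$ and the other has intensity $\mu$, where $\lambda>\mu\ge0$. They exchange intensities at the jumps of an unobserved Poisson process with rate $a(t)$. We call any locally bounded Borel function $a\ge0$ a *schedule*. The investor places a share $U_t\in[0,1]$ of a dollar in asset 1 and the rest in asset 2. Each asset pays the investor at its current intensity times the share held. A policy $\pi=\{U_t\}$ is a predictable functional of the payments received from the two assets.

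Let $x_t$ be the conditional probability that asset 1 is the worse asset at time $t$, with prior $x_0=x$. The standard filter for point processes (Brémaud, 1981) says that between payments
$$
x_t'=(\lambda-\mu)(2U_t-1)x_t(1-x_t)+a(t)(1-2x_t). \tag{1.1}
$$
A payment from asset 1 multiplies the odds $(1-x_t)/x_t$ by $\lambda/\mu$, and a payment from asset 2 multiplies them by $\mu/\lambda$. Maximizing expected discounted cash flow up to a horizon $H$ amounts to maximizing
$$
-E_x^\pi\int_0^H e^{-\beta t}\,[U_tx_t+(1-U_t)(1-x_t)]\,dt. \tag{1.2}
$$
Here $\beta\ge0$, and $H=\infty$ is allowed if $\beta>0$. The myopic policy is $U_t=\varphi(x_{t-})$, where
$$
\varphi(x)=\begin{cases}1,&x<\frac12,\\ \frac12,&x=\frac12,\\ 0,&x>\frac12.\end{cases} \tag{1.3}
$$

Section 2 describes the threshold that decides whether (1.3) is optimal for all schedules. Section 3 states the main theorem and derives optimality from two inequalities. Section 4 constructs a better policy below the threshold. The three appendices prove the auxiliary results.

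## 2. DESCRIPTION OF THE THRESHOLD

Put $\theta=\mu/\lambda$, and for $\zeta>0$ define
$$
B(\zeta)=(1-\theta)\zeta-\theta(1-\theta^\zeta), \tag{2.1}
$$
$$
M(\zeta)=8(1-\theta)-(1+\theta)\left[\frac{1-\theta^{1+\zeta}}{1+\zeta}+\frac{1-\theta^\zeta}{\zeta}+2(1-\theta)\theta^\zeta\right]. \tag{2.2}
$$
With $B(0)=0$, the threshold is
$$
\beta^*=\lambda B(\zeta^*),\qquad \zeta^*=\inf\{\zeta>0: M(\zeta)\ge0\}. \tag{2.3}
$$
Its behavior depends on how $\lambda/\mu$ compares with the root $R^*>1$ of
$$
(R-1)(5R-3)=R(R+1)\ln R. \tag{2.4}
$$

*Case 1.* Suppose $\lambda/\mu\le R^*$. Then $\beta^*=0$, and the myopic policy is optimal for every schedule, discount rate and horizon. Since the policy uses only past values of $a$, even a perfect forecast of the switching rate is worthless.

*Case 2.* Suppose $\lambda/\mu>R^*$, which includes $\mu=0$. Then $0<\beta^*<0.15\lambda$. An investor with $\beta\ge\beta^*$ can still act myopically under every schedule. For $0<\beta<\beta^*$ there is a short turbulent period, followed by calm, during which a nearly undecided investor gains by holding the apparently worse asset. This happens even for $\mu=0$, where the myopic policy is known to be optimal at every constant rate.

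The informal reason is as follows. The favored asset is more likely to pay, but its silence pushes $x_t$ toward $\frac12$, where the investor knows least. Silence from the other asset pushes $x_t$ away from $\frac12$. These effects cancel to first order in $x_t-\frac12$, so the myopic choice has very little margin there. If $\lambda/\mu$ is large, a payment produces near certainty, whose value in a calm market is very sensitive to a small amount of doubt. A final spell of switching then tips the balance against the favored asset.

Below the threshold we prove only that the myopic policy can be beaten. We do not determine the optimal policy or the size of the gain.

## 3. FORMAL RESULTS

We first record the properties of the threshold.

**Theorem 3.1.** *The functions $B$ and $M$ are strictly increasing. Equation (2.4) has exactly one root $R^*>1$, and $134.89<R^*<134.90$. We have $\zeta^*=0$ if and only if $\lambda/\mu\le R^*$, and $\zeta^*<0.15$ always. For $\theta=0$ we have $\zeta^*=\beta^*/\lambda=(\sqrt{17}-3)/8$, and $\beta^*/\lambda$ is continuous in $\theta$ at $0$.*

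*Proof.* The proof is in Appendix 1. □

Our main result is the following.

**Theorem 3.2.** *Let $\lambda>\mu\ge0$.*

*(i) If $\beta\ge\beta^*$, the myopic policy maximizes (1.2) for every schedule, prior and horizon.*

*(ii) Let $0<\beta<\beta^*$ and $H=\infty$. There are a prior $x<\frac12$, a time $\tau>0$ and a schedule, constant on $[0,\tau]$ and zero afterwards, for which the myopic policy is strictly worse than holding asset 2 until $\tau$ and acting myopically thereafter.*

Discounted criteria are mixtures of undiscounted ones with finite horizons. It follows that the myopic policy maximizes undiscounted cash flow for all schedules, priors and finite horizons if and only if $\lambda/\mu\le R^*$.

Part (ii) is proved in Section 4. The rest of this section concerns part (i). From now on we measure time so that $\lambda=1$, and write
$$
\varepsilon=1-\theta,\qquad \kappa=\frac{\varepsilon}{1+\theta},\qquad \gamma=-\ln\theta,\qquad I=\varepsilon-\theta\gamma>0,
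$$
with $I=1$ for $\theta=0$. Until the last step of the proof we assume $\theta>0$.

Let $m_t=1-2x_t$. While asset 1 is held, the generator of $m_t$ is $L-2am\,\partial_m$, where
$$
Lv(m)=\frac{1+\theta}{2}(1+\kappa m)\left[v\Big(\frac{m+\kappa}{1+\kappa m}\Big)-v(m)\right]-\frac\varepsilon2(1-m^2)v_m(m). \tag{3.1}
$$
For even $v$, holding asset 2 replaces $Lv(m)$ by $(Lv)(-m)$.

It is convenient to let the discount rate vary too. With $w(t)=\exp(-\int_0^t\beta(s)\,ds)$, put
$$
J^\pi=E_x^\pi\int_0^\infty w(t)\,\frac I2\,[1+(2U_t-1)m_t]\,dt. \tag{3.2}
$$
If $w$ is replaced by $e^{-\beta t}1_{[0,H]}$, this is an increasing affine function of (1.2). We seek the value of the myopic policy as a function $v(t,m)$, even in $m$, such that
$$
v_t-2amv_m-\beta v+q=0\quad(0\le m\le1),\qquad v_m(t,0)=0, \tag{3.3}
$$
where $q(t,m)=\frac I2(1+m)+Lv(t,m)$ for $-1\le m\le1$. Optimality will follow from
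$$
q(t,m)\ge q(t,-m),\qquad 0\le m\le1. \tag{3.4}
$$

As in Donchev, Rachev and Steigerwald (2002), we pass to log-odds and rescale the unknown. We then work with its curvature. Set
$$
y=\ln\frac{1+m}{1-m},\qquad F=(1+e^y)v,\qquad K=F''-F'=\tfrac12(1+m)^2(1-m)v_{mm}. \tag{3.5}
$$
Primes on functions of $y$ denote derivatives in $y$, and we often suppress $t$. Define
$$
A\xi=\theta[\xi(y+\gamma)-\xi(y)]-\varepsilon\xi',\qquad \Sigma\xi=2\sinh y\;\xi'+h\xi,\qquad h(y)=e^y+1+2e^{-y}.
$$
Then $(1+e^y)Lv=AF$, and for $y\ge0$ equation (3.3) reads
$$
-F_t=AF+Ie^y-\beta F-a[2\sinh y\;F'-(e^y-1)F].
$$
Applying $\partial_y^2-\partial_y$ gives
$$
-K_t=AK-a\Sigma K-\beta K,\qquad y\ge0. \tag{3.6}
$$

We shall use the operators
$$
X[\xi](y)=\int_0^\gamma\xi(y+s)e^{-s}ds,\qquad Y[\xi](y)=\int_0^\gamma\xi(y+s)\,ds,\qquad N[\xi]=2\varepsilon\xi-X[\xi]-\theta Y[\xi],
$$
and the functional
$$
\mathcal M[\xi]=8\varepsilon\xi(0)-(1+\theta)\{X[\xi](0)+Y[\xi](0)+2\varepsilon\xi(\gamma)\}. \tag{3.7}
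$$
Note that $M(\zeta)=\mathcal M[e^{-\zeta y}]$.

Let $Q=2\cosh(y/2)\,q=e^{-y/2}(Ie^y+AF)$. Direct integration gives $N[K]=(1-2\partial_y)AF$. Hence, for all real $y$,
$$
P:=2e^{y/2}Q'=Ie^y-N[K]. \tag{3.8}
$$
Differentiating (3.3) at $m=0$ gives $q_m(t,0)=0$. This is the first-order cancellation mentioned in Section 2, and it says that
$$
P(t,0)=0,\qquad N[K](t,0)=I. \tag{3.9}
$$

For $a=0$ and $\beta=B(\zeta)$ with $\zeta>0$, equation (3.3) has the stationary solution
$$
v_\zeta(m)=\frac{I}{2B(\zeta)}\left[1+|m|+\frac{(1-|m|)^{1+\zeta}}{(2\zeta+1)(1+|m|)^\zeta}\right], \tag{3.10}
$$
because $Ae^y=0$ and $Ae^{-\zeta y}=B(\zeta)e^{-\zeta y}$. By (3.5) and (3.9), its curvature on $y\ge0$ is $K_\zeta=c_\zeta e^{-\zeta y}$, where
$$
c_\zeta=\frac{I\zeta(\zeta+1)}{(2\zeta+1)B(\zeta)}=I\Big/\Big(2\varepsilon-\int_0^\gamma e^{-\zeta s}(e^{-s}+\theta)\,ds\Big).
$$
The last expression decreases from $c_0=1$ to $c_\infty=I/(2\varepsilon)$, and
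$$
c_\infty/c_{\zeta^*}\le1-\frac1{2(1+\zeta^*)}<\frac23.
$$
We may therefore fix an integer $\ell\ge1$ with $c_\ell\le\frac23c_{\zeta^*}$.

Call the data *regular* if $\theta>0$, the functions $a(t)\ge0$ and $\beta(t)\ge\beta^*$ are smooth, and $a(t)=0$, $\beta(t)=B(\ell)$ from some time $T$ on. For regular data, Appendix 3 provides a solution of (3.3) that is smooth on $[0,\infty)\times[0,1]$ and equals $v_\ell$ for $t\ge T$. Its even extension is twice continuously differentiable.

**Theorem 3.3.** *For regular data and every $t$, the function $k=e^{-y/2}K$ is nonincreasing on $y\ge0$, and $P\ge0$ on $y\ge0$.*

*Proof.* The proof is in Appendix 2. □

*Proof of Theorem 3.2(i).* Suppose first that the data are regular. Put $\psi(s)=(e^{-s/2}-\theta e^{s/2})^+$ for $s\ge0$. Integration by parts in (3.8) gives
$$
e^{-y/2}P(y)=Ie^{y/2}+2\int_0^\infty k'(y+s)\psi(s)\,ds.
$$
The function $k$ is even by (3.5), so $k'\ge0$ on the negative half-line. Also $\psi(s+y)\le e^{-y/2}\psi(s)$ for $y\ge0$. Thus, for $y\ge0$,
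$$
e^{y/2}P(-y)\ge Ie^{-y/2}+2\int_0^\infty k'(s)\psi(s+y)\,ds\ge e^{-y/2}P(0)=0.
$$
So $Q$ is nondecreasing on the whole line, which proves (3.4). Consequently
$$
v_t-2amv_m-\beta v+Uq(t,m)+(1-U)q(t,-m)\le0
$$
for all $m$ and $U$, with equality for the myopic choice. Dynkin's formula for $w(t)v(t,m_t)$ gives $J^\pi\le v(0,m_0)=J^\varphi$.

Next fix $H<\infty$, a constant $\beta\ge\beta^*$ and a smooth schedule. Choose regular data that agree with these on $[0,H]$ and have a very large discount rate just after $H$. The weight $w$ can be made arbitrarily close to $e^{-\beta t}1_{[0,H]}$ in $L^1$. This proves (i) for smooth schedules, $\theta>0$ and $H<\infty$.

For a general schedule and $\theta\ge0$, take smooth schedules $a_j\to a$ in $L^1[0,H]$. Put $\theta_j=\theta$ if $\theta>0$, and let $\theta_j\downarrow0$ otherwise. By Theorem 3.1, $\beta_j=\max\{\beta,\beta^*(\theta_j)\}\to\beta$.

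Under a fixed policy, the joint law of the hidden state and the payments on $[0,H]$ converges in total variation. Hence the value of that policy converges. Under the myopic policy, $|m_t|$ is a deterministic function of the payment times, continuous in $(a,\theta)$ by Gronwall's inequality. The reward rate and the total payment intensity are bounded continuous functions of $|m_t|$ and $\theta$. Writing the expectation as a density against a unit Poisson process, we see by dominated convergence that the myopic values converge too. The inequality between the two values passes to the limit. Finally, for $\beta>0$ let $H\to\infty$. □

## 4. THE CASE $\beta<\beta^*$

*Proof of Theorem 3.2(ii).* By Theorem 3.1, $\beta=B(\zeta)$ for some $0<\zeta<\zeta^*$, and $M(\zeta)<0$. Let $v=v_\zeta$. This function belongs to $C^1[-1,1]\cap C^2(-1,1)$. It solves (3.3) with $a=0$, and by continuity it does so for $\theta=0$ as well. By Dynkin's formula it is the value of the myopic policy when there is no switching.

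Switching by itself multiplies $m$ by a factor $\rho\le1$. Accordingly, put
$$
q_\rho(m)=\tfrac I2(1+m)+L[v(\rho\,\cdot)](m).
$$
From (3.1),
$$
\partial_mq_\rho(0)=\frac I2+\frac\varepsilon2\left[v(\rho\kappa)-v(0)+\frac{1-\kappa^2}{\kappa}\rho\,v_m(\rho\kappa)-\rho^2v_{mm}(0)\right]. \tag{4.1}
$$
This vanishes at $\rho=1$, since $q_1=\beta v$ on $m\ge0$. Formula (3.5) gives
$$
v_{mm}(0)=2K_\zeta(0),\qquad (1-\kappa^2)v_{mm}(\kappa)=(1+\theta)K_\zeta(\gamma),\qquad v_m(\kappa)=\tfrac12(X+Y)[K_\zeta](0).
$$
The left derivative of (4.1) at $\rho=1$ is therefore
$$
\frac\varepsilon2\left[\frac{v_m(\kappa)}\kappa+(1-\kappa^2)v_{mm}(\kappa)-2v_{mm}(0)\right]=-\frac14c_\zeta M(\zeta)>0.
$$
For $\theta=0$ the same calculation holds with $\gamma=\infty$ and the terms containing $1-\kappa^2$ omitted.

Hence there is $c>0$ such that $\partial_mq_\rho(0)<0$ for $e^{-c}\le\rho<1$. Put $\rho(s)=e^{-c(1-s)}$. Since $\partial_mq_\rho(m)$ is jointly continuous near $m=0$, we can fix a small $m_0>0$ with
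$$
\int_0^1\big[q_{\rho(s)}(m_0e^{-cs})-q_{\rho(s)}(-m_0e^{-cs})\big]\,ds<0. \tag{4.2}
$$

Take $x=(1-m_0)/2$, and let $a(t)=c/(2\tau)$ on $[0,\tau]$ and $a(t)=0$ afterwards. The function $V(t,m)=v(\rho(t/\tau)m)$ satisfies $V_t=2amV_m$ on $[0,\tau]$. For any policy that is myopic after $\tau$, Dynkin's formula gives
$$
J^\pi=V(0,m_0)+E_x^\pi\int_0^\tau e^{-\beta t}\big[U_tq_{\rho(t/\tau)}(m_t)+(1-U_t)q_{\rho(t/\tau)}(-m_t)-\beta V(t,m_t)\big]dt.
$$
The integrand is bounded uniformly in $\tau$. With probability $1-O(\tau)$ no payment arrives before $\tau$, and then $m_t=m_0e^{-ct/\tau}+O(\tau)>0$ throughout $[0,\tau]$. On this event the myopic policy holds asset 1.

Let $\pi$ hold asset 2 until $\tau$. As $\tau\to0$, the quotient $(J^\varphi-J^\pi)/\tau$ tends to the left side of (4.2). Thus $J^\pi>J^\varphi$ for small $\tau$. □

## 5. PROOF OF THEOREM 3.1 (APPENDIX 1)

The function $B$ is convex with $B'(0+)=I>0$, so it is strictly increasing. Formula (3.7) shows that $M$ increases strictly, with limit $8\varepsilon>0$.

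For $\theta>0$ we have $M(0+)=(1+\theta)f(\theta)$, where
$$
f(\theta)=\frac{(1-\theta)(5-3\theta)}{1+\theta}+\ln\theta,\qquad f'(\theta)=\frac{(\theta-1)(3\theta^2+10\theta-1)}{\theta(1+\theta)^2}.
$$
Thus $f$ first increases from $-\infty$ and then decreases to $f(1)=0$. It has one zero $1/R^*$ in $(0,1)$, and it is nonnegative exactly from that zero onward. The equation $f(1/R)=0$ is (2.4), and evaluation gives $f(1/134.90)<0<f(1/134.89)$.

If $\zeta^*>0$, then $\theta<1/134$, so $8\varepsilon/(1+\theta)>7.8$. At $\zeta=0.15$ the bracket in (2.2) is at most $1/1.15+1/0.15<7.6$. Hence $\zeta^*<0.15$.

For $\theta=0$ we have $B(\zeta)=\zeta$, and $M(\zeta)=0$ reduces to $8\zeta^2+6\zeta-1=0$. Continuity at $\theta=0$ follows because $M$ is strictly increasing in $\zeta$ and, for each $\zeta>0$, continuous in $\theta$. □

## 6. PROOF OF THEOREM 3.3 (APPENDIX 2)

Throughout this appendix the data are regular, $0\le t\le T$, and $y\ge0$. The proof rests on five lemmas. Write
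$$
\mathcal D=-\partial_t+b\,\partial_y,\qquad b=\varepsilon+2a\sinh y,\qquad \nabla\xi(y)=\xi(y+\gamma)-\xi(y).
$$
Equation (3.6) becomes
$$
\mathcal DK=\theta\nabla K-(ah+\beta)K. \tag{6.1}
$$
By (3.5) and the smoothness of $v$, both $K$ and $K'$ are $O(e^{-y})$, uniformly in $t$.

We need two identities. With $X=X[K]$ and $Y=Y[K]$, differentiation of (3.8) gives
$$
P'=Ie^y-2\varepsilon K'+X-(1+\theta)K+2\theta K(y+\gamma). \tag{6.2}
$$
Integration by parts gives
$$
\begin{aligned}
N[\Sigma K]-2\sinh y\;N[K']={}&2\varepsilon hK-2\varepsilon(e^y+\theta e^{-y})K(y+\gamma)\\
&-[1-e^y+(1+\theta)e^{-y}]X-(\theta+e^y)Y.
\end{aligned} \tag{6.3}
$$
In particular, $N[\Sigma K](0)=\mathcal M[K]$.

**Lemma 6.1.** *Let $Z$ be continuously differentiable and bounded below on $[t_0,T]\times[0,\infty)$, with $Z(T,\cdot)\ge0$. Suppose that $\mathcal DZ\ge\nu\nabla Z$ wherever $Z<0$, for a constant $\nu\ge0$. Suppose also that, for each $t$, either $Z(t,0)\ge0$ or $N[Z](t,0)\ge0$. Then $Z\ge0$.*

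*The same holds for $Z(t,y,z)$ on $0\le y\le z$, with boundary condition $Z(t,0,z)\ge0$, if $\mathcal D=-\partial_t+b(y)\partial_y+b(z)\partial_z$ and $\nabla$ shifts both variables.*

*Proof.* Let $\eta(t)$ be the supremum of the negative part of $Z$ over times in $[t,T]$. Either boundary condition gives $Z\ge-c\,\eta(t)$ at $y=0$, where $c=1-I/(2\varepsilon)<1$.

From a point where $Z<0$, follow the characteristic $dy/ds=-b$ forward in time until $Z=0$, $y=0$ or $s=T$. Along the way $dZ/ds=-\mathcal DZ\le\nu\eta(s)$. Hence
$$
\eta(t)\le c\,\eta(t)+\nu\int_t^T\eta(s)\,ds,
$$
and Gronwall's inequality gives $\eta=0$. Characteristics preserve order, so the argument also applies to two variables. □

We compare $K$ with the stationary curvature at the critical discount rate. For the rest of the appendix set
$$
\zeta=\zeta^*,\qquad \bar K=c_\zeta e^{-\zeta y},\qquad \Delta=\bar K-K,\qquad p=a(h-2\zeta\sinh y)+\beta-\beta^*\ge0.
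$$
Then $A\bar K=\beta^*\bar K$, $N[\Delta](t,0)=0$ and $\mathcal M[\bar K]\ge0$.

**Lemma 6.2.** *We have $0\le K\le\bar K\le1$.*

*Proof.* Both $K$ and $\Delta$ are nonnegative at $T$. Apply Lemma 6.1 to $K$, using (6.1) and (3.9). Then apply it to $\Delta$, which satisfies $\mathcal D\Delta=\theta\nabla\Delta-(ah+\beta)\Delta+p\bar K$. □

For small $\theta$ we need to control the shape of $\Delta$ as well. Put $\alpha=\frac12-2\theta$, and consider the inequalities
$$
\xi'(y)+\alpha\xi(y)\ge0,\qquad y\ge0, \tag{6.4}
$$
$$
\xi(y+d)\le(e^d+\tfrac52)\,\xi(y),\qquad y,d\ge0. \tag{6.5}
$$
The first limits decay and the second limits growth. The next lemma is the key step: together they improve to strict inequalities at the boundary.

**Lemma 6.3.** *Let $0<\theta<1/25$. Suppose that $\xi\in C^1[0,\infty)$ satisfies (6.4), (6.5), $\xi(0)>0$ and $N[\xi](0)=0$. Then*

*(i) $\mathcal M[\xi]\le0$;*

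*(ii) $\xi(y)<(e^y+\frac52)\xi(0)$ for all $y\ge0$;*

*(iii) if $N[A\xi](0)\le0$, then $\xi'(0)+\alpha\xi(0)>0$.*

*Proof.* By (6.4), $\xi$ is positive. In this proof write $X=X[\xi](0)$ and $Y=Y[\xi](0)$, so that
$$
2\varepsilon\xi(0)=X+\theta Y. \tag{6.6}
$$

(i) By (3.7) and (6.6),
$$
-\mathcal M[\xi]=2(1-\theta^2)\xi(\gamma)+(1-3\theta)Y-(3-\theta)X. \tag{6.7}
$$
The function $e^{\alpha s}\xi(s)$ is nondecreasing. Its mean on $[0,\gamma]$ with weight $e^{-(1+\alpha)s}$ is therefore at most its mean with weight $e^{-\alpha s}$, and at most its value at $\gamma$. So it suffices to show that the right side of (6.7) is nonnegative when $\xi$ is replaced by $e^{-\alpha s}$.

With $z=\theta^\alpha<\frac12$, that right side equals
$$
2(1-\theta^2)z+\Big(2+\frac{2\theta}{1-4\theta}\Big)(1-z)-\Big(2+\frac{6\theta}{3-4\theta}\Big)(1-\theta z).
$$
Using $1/(1-4\theta)\ge1+4\theta$, we bound it below by
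$$
2\theta^2\Big(4-5z-\frac4{3-4\theta}\Big)>0.
$$

(ii) Fix $y$ and put $C=e^y+\frac52$. Define $\chi(s)=(e^{y-s}+\frac52)^{-1}$ for $s<y$ and $\chi(s)=e^{-(s-y)/2}$ for $s\ge y$. Then $\xi(s)\ge\chi(s)\xi(y)$ by (6.4) and (6.5). In view of (6.6) and $\varepsilon<1$, it suffices to prove
$$
C\int_0^\gamma\chi(s)(e^{-s}+\theta)\,ds\ge2. \tag{6.8}
$$
For $s<y$ the product $C\chi(s)$ is nondecreasing in $y$, so we may assume $y\le\gamma$. With $z=\theta e^y\le1$,
$$
e^y\int_0^\gamma\chi(s)(e^{-s}+\theta)\,ds=\ln\frac{2C}7+\frac23(1-z^{3/2})+z\int_0^\gamma\chi.
$$
Since $2e^y/C=2-5/C$, inequality (6.8) follows from
$$
\Big(\ln\frac{2C}7+\frac5C\Big)+\min\Big\{\frac23,\int_0^\gamma\chi\Big\}\ge2. \tag{6.9}
$$
The first term is smallest at $C=5$, where it exceeds $1.35$. If $y\le\gamma-1$, then $\int_0^\gamma\chi\ge2(1-e^{-1/2})>\frac23$, and (6.9) holds. If $y>\gamma-1$, then $e^y>9$, so the first term exceeds $1.62$, while
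$$
\int_0^y\chi=\frac25\ln\frac{7}{2+5e^{-y}}>\frac25\ln\frac{63}{23}>0.4.
$$
Thus (6.9) holds in this case too.

(iii) Put $G=\theta\int_0^\gamma\xi(s+\gamma)(e^{-s}+\theta)\,ds>0$. After integration by parts and use of (6.6), the hypothesis reads
$$
2\varepsilon^2\xi'(0)\ge\varepsilon X-\varepsilon(1+\theta)\xi(0)+4\varepsilon\theta\xi(\gamma)-G.
$$
Add $2\varepsilon^2\alpha\xi(0)$ and use (6.6) again, together with $2\varepsilon\alpha-1-\theta\ge-6\theta$. This gives
$$
2\varepsilon^2[\xi'(0)+\alpha\xi(0)]\ge(1-4\theta)X-3\theta^2Y+4\varepsilon\theta\xi(\gamma)-G. \tag{6.10}
$$

For $0\le u\le\gamma$, inequality (6.5) gives $\theta\xi(s+\gamma)\le(e^{s-u}+\frac52\theta)\xi(u)$. Put $z=\theta e^u\le1$. Since $\varepsilon+\theta\gamma<1.1$ and $\gamma+1>4.2$, integration in $s$ yields
$$
G\le e^{-u}\xi(u)(\gamma+1+2.75z)\le(\gamma+1)\,e^{-u}\xi(u)\,(1+\tfrac23z). \tag{6.11}
$$
Taking $u=\gamma$ shows that $4\varepsilon\theta\xi(\gamma)\ge2.3\,G/(\gamma+1)$. Furthermore,
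$$
\frac{1-4\theta-3\theta z}{1+\frac23z}\ge1-4\theta-0.68z,\qquad \int_0^\gamma z\,du\le1,\qquad 4\theta\gamma<0.52.
$$
Hence (6.11) also gives
$$
(1-4\theta)X-3\theta^2Y=\int_0^\gamma e^{-u}\xi(u)(1-4\theta-3\theta z)\,du\ge\frac{\gamma-1.2}{\gamma+1}\,G.
$$
The right side of (6.10) is thus at least $0.1\,G/(\gamma+1)>0$. □

**Lemma 6.4.** *If $\theta<1/25$, then $\Delta(t,\cdot)$ satisfies (6.4) and (6.5) for every $t$. In particular, $K'\le\frac12(1-K)$.*

*Proof.* The function $\delta=\Delta/\bar K$ takes values in $[0,1]$ and satisfies
$$
\mathcal D\delta=\nu\nabla\delta+p(1-\delta),\qquad \nu=\theta^{1+\zeta}.
$$
The function $h-2\zeta\sinh y=(1-\zeta)e^y+1+(2+\zeta)e^{-y}$ is log-convex, with logarithmic derivative $-(1+2\zeta)/4$ at $0$. By Theorem 3.1, either $\zeta=0$, or $\zeta<0.15$ and $\theta<1/134$. In both cases $(1+2\zeta)/4\le\alpha-\zeta$. Therefore
$$
-(\alpha-\zeta)p\le p'\le p. \tag{6.12}
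$$

Put $C(d)=e^{\zeta d}(e^d+\frac52)$. For $\Delta$, inequalities (6.4) and (6.5) say that
$$
Z_1=\delta'+(\alpha-\zeta)\delta\ge0,\qquad Z_2=C(z-y)\delta(y)-\delta(z)\ge0\quad(y\le z).
$$
We compute
$$
\mathcal DZ_1=\nu\nabla Z_1-(2a\cosh y+p)\delta'+[p'+(\alpha-\zeta)p](1-\delta),
$$
$$
\mathcal DZ_2=\nu\nabla Z_2+[b(z)-b(y)]C'\delta(y)+Cp(y)[1-\delta(y)]-p(z)[1-\delta(z)].
$$
Where $Z_1<0$ we have $\delta'<0$. Where $Z_2<0$ we have $\delta(z)>\delta(y)$, and $p(z)\le Cp(y)$ always holds by (6.12). So both functions satisfy the differential hypothesis of Lemma 6.1. At time $T$ the function $\delta$ is increasing and lies in $[\frac13,1]$, by the choice of $\ell$. Hence $Z_1$ and $Z_2$ are positive at $T$.

Call $t$ *good* if
$$
\Delta'(t,0)+\alpha\Delta(t,0)>0\quad\text{and}\quad\Delta(t,z)<(e^z+\tfrac52)\Delta(t,0)\ \text{ for all }z\ge0.
$$
The time $T$ is good. Good times form an open set, because $\Delta\le1$ and $\Delta(t,0)>0$ leave only a bounded range of $z$ to check.

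Suppose that all times in $(t_0,T]$ are good. Lemma 6.1 gives (6.4) and (6.5) on $[t_0,T]$. Since $K=O(e^{-y})$ and $\zeta<1$, the function $\Delta(t_0,\cdot)$ is not identically zero. Thus $\Delta(t_0,0)>0$ by (6.5), and Lemma 6.3 applies at $t_0$. Part (i) of that lemma gives
$$
\mathcal M[K]=\mathcal M[\bar K]-\mathcal M[\Delta]\ge0.
$$
Differentiating (3.9) in $t$ and using (3.6) and (6.3), we obtain $N[AK](0)=a\mathcal M[K]+\beta I$. Hence, at $t_0$,
$$
N[A\Delta](0)=-a\mathcal M[K]-(\beta-\beta^*)I\le0.
$$
By parts (ii) and (iii), $t_0$ is good. It follows that every time is good, and (6.4) and (6.5) hold throughout.

Finally, $K'\le-\Delta'\le\alpha\Delta\le\frac12(1-K)$. □

From here on $X=X[K](t,y)$ and $Y=Y[K](t,y)$. Put
$$
r=\sqrt\theta,\qquad W=\varepsilon K(y+\gamma)+\tfrac\varepsilon2Y-X.
$$
If $k(t,\cdot)$ is nonincreasing, so is $g(s)=e^{-s/2}K(y+s)$. Comparison of $g$ with a constant then gives
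$$
X\ge2r(1-r)K(y+\gamma),\qquad 2(1-r)K(y+\gamma)\le Y\le X/r. \tag{6.13}
$$

**Lemma 6.5.** *If $k(t,\cdot)$ is nonincreasing and $P'(t,y)=0$, then $W(t,y)\le2I$.*

*Proof.* Suppose first that $\theta<1/25$. By (6.2) and Lemmas 6.2 and 6.4,
$$
0=P'\ge I+X-\varepsilon(1-K)-(1+\theta)K\ge I+X-(1+\theta).
$$
Thus $X\le\theta(2+\gamma)$. The quantity $r(2+\gamma)$ increases with $\theta$, while $I$ decreases. So (6.13) gives
$$
W\le\frac{1+r+\varepsilon}{2r}X\le1.1\,r(2+\gamma)<1.2<2I.
$$

Now suppose that $\theta\ge1/25$. With $z=e^{-s/2}$, put
$$
\Phi(s)=\int_0^s\big(\tfrac\varepsilon2e^{u/2}-e^{-u/2}\big)du=(1-z)(\varepsilon/z-2).
$$
The positive part $\Phi^+$ is nondecreasing, and $\varepsilon+r\Phi(\gamma)=(1-r)^2(2+r)>0$. Integrating by parts, replacing $\Phi$ by $\Phi^+$, and integrating back gives
$$
W=\frac\varepsilon rg(\gamma)+\int_0^\gamma g\,d\Phi\le\Big(\frac\varepsilon r+\min\{\Phi(\gamma),0\}\Big)g(\gamma)+\int_0^\gamma g\,d\Phi^+.
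$$
The last expression is monotone in $g$, and $g\le z$ by Lemma 6.2. Therefore
$$
W\le(1-r)^2(2+r)+\int_r^1(1-z)(\varepsilon/z-2)^+dz.
$$
It remains to bound this integral by
$$
\omega(r)=2I-(1-r)^2(2+r)=3r-2r^2-r^3+4r^2\ln r.
$$
The function $\omega(r)/r$ is convex on $(0,1]$ and has a double zero at $1$, so $\omega\ge0$. This settles $r\ge0.42$, where the integral vanishes.

On $[0.2,0.42]$ we have $\omega''=8-6r+8\ln r<0$, and $\omega>0.22$ at both endpoints. Hence $\omega>0.22$ on the whole interval. There the integral is at most
$$
\int_{0.2}^{0.48}(1-z)(0.96/z-2)\,dz=0.96\ln2.4-0.6384<0.21.\qquad\square
$$

*Proof of Theorem 3.3.* For $t\ge T$ we have $K=c_\ell e^{-\ell y}$ and $P=I(e^y-e^{-\ell y})$, so both claims hold. Put $n=\frac12K-K'=-e^{y/2}k'$. From (6.1),
$$
\mathcal Dn=\theta\nabla n-(ah+\beta+2a\cosh y)n+3a\sinh y\;K.
$$
We have $n(T,\cdot)>0$. Suppose that $n(t,0)>0$ on $(t_0,T]$. By Lemma 6.1, $n\ge0$ on $[t_0,T]$, so $k$ is nonincreasing at those times.

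We claim that $P\ge0$ on $[t_0,T]$. Apply $N$ to (3.6), use (6.3), and substitute $2\varepsilon K=Ie^y+X+\theta Y-P$. The result is
$$
\mathcal DP=\theta\nabla P+\beta(Ie^y-P)-ahP+aS, \tag{6.14}
$$
where
$$
S=I(2e^{2y}+e^y+1)-2e^yW+e^{-y}[\varepsilon X+2\theta Y-2\varepsilon\theta K(y+\gamma)].
$$
The last bracket is nonnegative by (6.13), and $2e^{2y}+e^y+1\ge4e^y$. Hence $S\ge2e^y(2I-W)$.

If the claim fails, $e^tP$ attains a negative minimum on $[t_0,T]\times[0,\infty)$, because $P\to\infty$ uniformly as $y\to\infty$. At the minimum $y>0$ and $t<T$. Thus $P'=0$ and $P_t\ge-P>0$, so $\mathcal DP<0$. But every term on the right of (6.14) is nonnegative there, the last by Lemma 6.5. This contradiction proves the claim.

In particular, $P'(t_0,0)\ge0$. By (6.2) and (3.9), this reads
$$
\varepsilon\,n(t_0,0)\ge\theta\int_0^\gamma n(t_0,s)\,ds.
$$
The integral is positive, since otherwise $k$ would be constant on $[0,\gamma]$ and $N[K](t_0,0)$ would vanish, contrary to (3.9). So $n(t_0,0)>0$. By continuity the argument extends down to $t_0=0$. □

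## 7. SOLUTION OF EQUATION (3.3) (APPENDIX 3)

**Theorem 7.1.** *For regular data, (3.3) has a solution that is smooth on $[0,\infty)\times[0,1]$ and equals $v_\ell$ for $t\ge T$.*

*Proof.* The function $v_\ell$ is smooth on $[0,1]$ because $\ell$ is an integer. For $u=v-v_\ell$ the problem takes the form
$$
-u_t+g\,u_m=\Phi_0+\mathcal Bu,\qquad u_m(t,0)=0,\qquad g=\tfrac\varepsilon2(1-m^2)+2am.
$$
Here $\Phi_0$ is smooth and vanishes for $t\ge T$. The linear operator $\mathcal B$ involves only multiplication by smooth functions and composition with the smooth map $m\mapsto(m+\kappa)/(1+\kappa m)$ of $[0,1]$ into itself.

Let $m(s)$ solve $dm/ds=-g$ with $m(t)=m$, and let $\sigma$ be the time at which it reaches $0$. Since $g(s,0)>0$, the function $\sigma(t,m)$ is smooth wherever it is finite. For smooth $\Phi$ vanishing on $t\ge T$, define
$$
\mathcal G\Phi(t,m)=\int_t^\sigma\Phi(s,m(s))\,ds+\int_\sigma^\infty\Phi(s,0)\,ds.
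$$
This function is smooth, vanishes for $t\ge T$, and solves $-u_t+gu_m=\Phi$. Its $m$-derivative is $\int_t^\sigma\Phi_m(s,m(s))\,\partial_mm(s)\,ds$, which vanishes at $m=0$.

For an integer $j\ge0$ and $\Lambda\ge1$, use the norm
$$
\|\Phi\|=\sum_{i\le j}\Lambda^{-i}\sup e^{\Lambda t}|D^i\Phi|,
$$
where $D^i$ collects the partial derivatives of order $i$. A derivative of $\mathcal G\Phi$ of order $i$ consists of two kinds of terms, all with bounded coefficients. The first are integrals over subintervals of $[t,T]$ of derivatives of $\Phi$ of order at most $i$. The second are values, at times at least $t$, of derivatives of order less than $i$.

Hence $\|\mathcal G\Phi\|\le C_j\Lambda^{-1}\|\Phi\|$, while $\mathcal B$ is bounded uniformly in $\Lambda$. Taking $\Lambda$ large, we see that
$$
u=\sum_{i\ge0}(\mathcal G\mathcal B)^i\mathcal G\Phi_0
$$
converges in $C^j$ for every $j$. Its sum is the required solution. □
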